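# The Cost of Per-Letter Fidelity in Lossy Quantum Source Coding with a Posterior Reference Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atif, Sohail and Pradhan showed that a quantum source can be compressed to a coherent information rate $R^*$ when the loss is specified by a posterior reference map and tested by a global criterion. We ask whether this theorem can be strengthened to give a per-letter guarantee, as its classical counterpart does. Suppose that $R^*>0$. If the map has a positive definite Choi matrix, then for every protocol of rate $R^*$ the entire reconstruction is asymptotically independent of a randomly chosen source letter. We identify exactly the maps for which this happens, and show that for irreversible qubit maps optimal protocols preserve no per-letter entanglement.

We then study the price of a per-letter guarantee. For classical estimates extracted from the reconstruction, we give a single-letter formula for the optimal rate. For quantum estimates and isometric decoders, we give a single-letter lower bound that is tight when the estimate has at most $R^*$ qubits per letter. Finally, for injective maps with a positive definite Choi matrix and a full-rank input state, an excess rate $r\to0$ lowers the distortion of the reconstruction by $(\kappa+o(1))\sqrt{r/\log(1/r)}$, with $\kappa$ explicit. The constant is exact for isometric decoders and correct within a factor $\sqrt2$ for arbitrary ones. For the bit-flip map we obtain the exact constant for arbitrary decoders.

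## I. Introduction

The lossless compression rate of a quantum source is its von Neumann entropy [2]. The usual way to go below this rate, introduced by Barnum [3], is to bound a distortion averaged over the letters of a block. Devetak and Berger [4] studied qubit sources in this model. Its optimal rate has a regularized expression in general [5], and a single-letter one when the reconstruction is classical [6].

Atif, Sohail and Pradhan [1] proposed a different model. A channel $\mathcal N$, the posterior reference map, leads from the reference of the reconstruction to the reference of the source. A protocol succeeds if its output is close in trace distance to $\mathcal N^{\otimes n}$ applied to the canonical purification of its own reconstruction. They proved that the optimal rate $R^*$ is a single-letter coherent information. Atif, Pradhan and Winter [7] related the problem to quantum soft covering and obtained one-shot bounds. He and Pradhan [8] treated covering in relative entropy.

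Classically, the global criterion is the stronger of the two requirements. A protocol that is optimal for it also attains Shannon's rate-distortion function for a matched distortion measure [9, Theorem 12]. For quantum sources, [1, Remark 4] cautions that a per-letter guarantee need not follow, and [1, Example 3] finds that coherent Hamming codes have per-letter entanglement fidelity below $1/2$ even at rates close to one. These observations leave open whether better protocols of rate $R^*$ have good per-letter fidelity and, if not, how much more rate is needed. To our knowledge, neither question has been answered.

**Contributions of this work.** We impose the two criteria together and obtain three results.

Theorem 1 concerns estimates of the source letters that are extracted from the reconstruction. For classical estimates it gives the optimal rate in single-letter form, for every source, posterior map and decoder. For quantum estimates it gives lower bounds, and an exact formula under an entropy condition when the decoders are isometric or the complementary channel is entanglement breaking.

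Theorem 2 describes all protocols of rate $R^*>0$. They are all forced to be uninformative about typical individual letters if and only if a linear condition on $\mathcal N$ holds. The condition is satisfied by every channel with a positive definite Choi matrix, an open dense set. In the depolarizing example of [1], every optimal protocol has per-letter entanglement fidelity $1/4$, the value obtained by sending nothing, however small the positive noise level is. For irreversible qubit maps, the ceiling of $1/2$ seen for Hamming codes applies to all optimal protocols for the maximally mixed source.

Theorem 3 determines how fidelity returns just above $R^*$, for the nondegenerate maps specified there and for the bit-flip map. The scale is $\sqrt{r/\log(1/r)}$ in the excess rate $r$.

The converses rest on the fact that excess rate bounds the information shared by the reconstruction and the environment of $\mathcal N$. This is a source coding counterpart of the decoupling condition for error correction [10], [11], and its consequences are in the spirit of results on the empirical statistics of good codes [12]. The construction combines the random projections of [13], [7] with a classical layer, dual to the one in [14], and controls the single-letter marginals. Theorem 3 uses weakly entangled test states, as in the low-rate regime of [4]. Its converse requires a sharp inequality between mutual information and correlations in a canonical purification (Lemma 6), which we derive from a known integral formula for relative entropy [15], [16].

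Section II collects notation and tools. Section III states the results and Section IV gives examples. Sections V–VII contain the proofs, and Section VIII concludes.

## II. Preliminaries and Notations

All spaces are finite dimensional, logarithms are to base two, and $h$ is the binary entropy. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The reference $A_R$ is a copy of $A$, and $|\Gamma\rangle=\sum_i|ii\rangle$. The canonical purification $\Psi_\omega^{A_RA}$ of $\omega^A$ is the projector onto $(I\otimes\sqrt\omega)|\Gamma\rangle$. Its $A_R$ marginal is $\omega^T$.

The source is $\rho^B$, and $\rho=(\rho^B)^T$ is the state of its reference $B_R$. The posterior reference map $\mathcal N:A_R\to B_R$ has minimal dilation $W:A_R\to B_RE$ and complementary channel $\mathcal N^c$. For a state with a factor $A_R$, marginals and entropies involving $B_R$ or $E$ are computed after applying $W$. We assume that the set of states $\mathcal S=\{\tau:\mathcal N(\tau)=\rho\}$ is non-empty, and put
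$$I^*=\min_{\tau\in\mathcal S}\big[S(\rho)-S(\mathcal N^c(\tau))\big],\qquad R^*=\max\{I^*,0\}.\tag{1}$$

**Definition 1 (Transferable Operator).** An operator $X$ on $A_R$ is *transferable* if $(I\otimes\tilde X)W=WX$ for some operator $\tilde X$ on $E$.

**Remark 1.** Equivalently, the span of the Kraus operators of $\mathcal N$ is closed under right multiplication by $X$. If the Choi matrix is positive definite, this span is the whole operator space, so every $X$ is transferable. Then $X=W^\dagger(I\otimes\tilde X)W$ shows that the adjoint of $\mathcal N^c$ is onto, and hence that $\mathcal N^c$ is injective as a linear map.

**Definition 2 (Canonical Correlation).** Given $\xi^{A_RK}$, take a purification on $A_RKQ$ and let $\sigma$ be its marginal on $A_RQ$. For Hermitian $X,Y$ on $A_R$, put
$$c_\xi(X,Y)=\operatorname{Tr}\big[\sqrt\sigma X\sqrt\sigma Y\big].$$
This symmetric real bilinear form does not depend on the purification.

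### A. Useful Lemmas

We use Uhlmann's theorem, gentle measurement, Pinsker's inequality and the basic entropy inequalities freely [17]. We also use that a fixed linear map $\mathcal L$ satisfies $\|(\mathcal L\otimes\mathrm{id})(X)\|_1\le\|\mathcal L\|_\diamond\|X\|_1$, whatever the dimension of the second factor.

**Lemma 1 ([18], [19], [20]).**

1. If $\frac12\|\sigma^{XY}-\sigma'^{XY}\|_1\le\delta\le 1$, the conditional entropies $S(X|Y)$ of the two states differ by at most $2\delta\log|X|+(1+\delta)h\big(\frac{\delta}{1+\delta}\big)$.
2. For states $\sigma,\sigma'$, we have $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$.
3. For matrices $X,Y$, we have $\|\sqrt{X^\dagger X}-\sqrt{Y^\dagger Y}\|_2\le\sqrt2\,\|X-Y\|_2$.

**Lemma 2 (Soft covering [21], [22]).** Let $\{p(u),\rho_u\}$ be a finite ensemble with average $\rho$, and let $R$ exceed its Holevo information. Draw $\lceil2^{nR}\rceil$ words independently from $p^n$. The expected trace distance between $\rho^{\otimes n}$ and the uniform mixture of the corresponding states $\rho_{u^n}=\bigotimes_i\rho_{u_i}$ tends to zero.

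**Lemma 3 (Recovery [23]).** For a state $\beta^{EK}$ and a channel $\Lambda:K\to C$, there is a channel $\mathcal R:C\to K$ such that
$$I(E;K)_\beta-I(E;C)_{\Lambda(\beta)}\ge-2\log\big\|\sqrt\beta\sqrt{\mathcal R\Lambda(\beta)}\big\|_1 .$$

This is the theorem of Fawzi and Renner applied to a dilation of $\Lambda$.

**Lemma 4 ([24]).** A positive semidefinite operator on $\mathbb C^2\otimes\mathbb C^N$ that is invariant under transposition of the first factor is separable.

**Lemma 5.** The canonical correlation has the following properties.

1. $|c_\xi(X,Y)-c_{\xi'}(X,Y)|\le3\|X\|\,\|Y\|\,\|\xi-\xi'\|_1^{1/4}$.
2. Applying a channel to $K$ does not increase $c_\xi(X,X)$.

*Proof.* See Appendix A.

## III. Main Results

### A. Rate and Distortion under the Global Criterion

**Definition 3 (Protocol [1]).** An $(n,\Theta)$ protocol consists of an encoding channel $B^n\to M$ and a decoding channel $M\to A^n$, with $|M|=\Theta$. Applied to the canonical purification of $(\rho^B)^{\otimes n}$, it produces a state $\omega^{B_R^nA^n}$. Its global error is
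$$\epsilon_n=\big\|\omega^{B_R^nA^n}-(\mathcal N^{\otimes n}\otimes\mathrm{id})(\Psi_\omega)\big\|_1,\tag{2}$$
where $\Psi_\omega$ is the canonical purification of $\omega^{A^n}$.

**Definition 4 (Admissible Sequence).** A sequence of $(n,\Theta_n)$ protocols is *admissible at rate* $R$ if $\epsilon_n\to0$ and $\limsup\frac1n\log\Theta_n\le R$. By [1, Theorem 1] the least such rate is $R^*$. A sequence admissible at rate $R^*$ is called *optimal*.

**Definition 5 (Rate-Distortion Function).** Let $\Delta$ be a Hermitian distortion observable on $B_RC$. An *estimator* is a channel $\Lambda_n:A^n\to C^n$, and its distortion is
$$\frac1n\sum_{i=1}^n\operatorname{Tr}\big[\Delta^{B_{R,i}C_i}(\mathrm{id}\otimes\Lambda_n)(\omega)\big].$$
Let $R(D)$ be the infimum of rates of admissible sequences that have estimators with limiting distortion at most $D$, in the sense of $\limsup$. Define $R_{\rm iso}(D)$ in the same way with isometric decoders. The estimate is *classical* if $\Delta=\sum_c\Delta_c\otimes|c\rangle\langle c|$.

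The protocols constructed in [1] have isometric decoders. Let $\mathcal T(D)$ be the set of states $\theta^{A_RC}$ with $\theta^{A_R}\in\mathcal S$ and $\operatorname{Tr}[\Delta\theta^{B_RC}]\le D$. With $\min\emptyset=+\infty$, put
$$\underline R(D)=\min_{\theta\in\mathcal T(D)}\big[S(B_R)_\theta-S(E|C)_\theta\big].\tag{3}$$

**Theorem 1 (Rate-Distortion Theorem).**

(a) For a classical estimate,
$$R(D)=R_{\rm iso}(D)=\min_\theta\,\max\big\{I(C;B_R)_\theta,\;S(B_R)_\theta-S(E|C)_\theta\big\},\tag{4}$$
where $\theta$ ranges over the states in $\mathcal T(D)$ that are classical on $C$.

(b) For every $\Delta$,
$$R_{\rm iso}(D)\ge\underline R(D),\qquad R(D)\ge\tfrac12\big(I^*+\underline R(D)\big).$$
If some minimizer in (3) has $S(C)\le\underline R(D)$, then $R_{\rm iso}(D)=\underline R(D)$. In particular, this equality holds for all $D$ when $0<\log|C|\le R^*$. If $\mathcal N^c$ is entanglement breaking, the statements about $R_{\rm iso}$ also hold for $R$.

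*Proof.* See Section V.

**Remark 2 (Comparison with the theorems of [1]).** For $|C|=1$, formula (4) gives $R^*$. If the conditional states on $A_R$ are pure, both terms equal the Holevo information, the quantity in [1, Theorem 2]. In general, $S(B_R)-S(E|C)$ is the coherent information plus $I(E;C)$.

### B. Protocols of Optimal Rate

The minimizers in (1) form a convex set. By strict concavity of entropy, they all give the same environment state $\zeta=\mathcal N^c(\tau)$. Let $P$ project onto the span of their supports, and consider the condition
$$\mathcal N^c(X)=0\ \Longrightarrow\ \mathcal N(X)=0\qquad\text{for every Hermitian }X=PXP.\tag{5}$$

**Theorem 2 (Local Structure of Optimal Protocols).** Let $R^*>0$. Decoders are arbitrary.

(a) If (5) holds, then for every optimal sequence and every fixed $k$,
$$\mathbb E_T\big\|\omega^{B_{R,T}A^n}-\rho^{\otimes k}\otimes\omega^{A^n}\big\|_1\to0,\tag{6}$$
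where $T$ is a uniformly random $k$-subset of $\{1,\dots,n\}$. If (5) fails, some optimal sequence violates (6) for $k=1$.

(b) Suppose that the Choi matrix of $\mathcal N$ is positive definite. Then (5) holds. Moreover, there is $\alpha>0$, depending only on $\mathcal N$, such that every sequence admissible at rate $R$ satisfies
$$\mathbb E_T\,I(B_{R,T};A^n)_\omega\le2n(R-R^*)+o(n),\tag{7}$$
where $T$ contains each position independently with probability $\alpha$.

(c) Suppose that $|A|=2$ and that $\mathcal N$ is irreversible, meaning that $\mathcal N^c$ is not constant on states. For every optimal sequence, the trace distance from $\omega^{B_{R,i}A^n}$ to the states separable across $B_{R,i}:A^n$, averaged over $i$, tends to zero.

*Proof.* See Section VI.

**Remark 3 (Where the information is).** Under (6), no estimator improves on the best fixed guess, for any distortion observable. Nevertheless, the proof shows that $I(B_R^n;A^n)_\omega=2nR^*+o(n)$. Under the hypothesis of (b), a random fraction $\alpha$ of the letters holds only $o(n)$ of this information.

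### C. Distortion Just Above the Optimal Rate

We now assess the reconstruction itself, so $C=A$ and the estimator is the identity. Let $d(R)$ be the infimum of the limiting distortion over sequences admissible at rate $R$. Define $d_{\rm iso}(R)$ in the same way with isometric decoders. Put
$$g(r)=\sqrt{r/\log(1/r)}.$$

Suppose that $\mathcal N$ is injective as a linear map and that the unique $\tau\in\mathcal S$ is positive definite. Give the complex space $\mathcal V=\{X:\operatorname{Tr}\tau X=0\}$ the inner product $\langle X,Y\rangle=\operatorname{Tr}[\tau X^\dagger Y]$. Expand
$$(\mathcal N^\dagger\otimes\mathrm{id})(\Delta)=d_0I+X_0\otimes I+I\otimes Y_0^T+\sum_{l\ge1}X_l\otimes Y_l^T\tag{8}$$
with all $X_l,Y_l$ Hermitian and in $\mathcal V$. Here $d_0=\operatorname{Tr}[\Delta(\rho\otimes\tau^T)]$ is the distortion of an independent reconstruction. Define an operator on $\mathcal V$ and a constant by
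$$H=-\sum_{l\ge1}\big(|X_l\rangle\langle Y_l|+|Y_l\rangle\langle X_l|\big),\qquad\kappa=\|H_+\|_2,\tag{9}$$
where $H_+$ is the positive part of $H$. By real bilinearity, $H$ does not depend on the expansion.

**Theorem 3 (Sharp Law near the Optimal Rate).**

(a) Suppose that $\mathcal N$ is injective, that its Choi matrix and $\tau$ are positive definite, and that $R^*>0$. As $r\downarrow0$,
$$d_{\rm iso}(R^*+r)=d_0-(\kappa+o(1))\,g(r),\tag{10}$$
$$d_0-(\sqrt2\,\kappa+o(1))\,g(r)\le d(R^*+r)\le d_{\rm iso}(R^*+r).$$

(b) Let $\rho=I/2$, and let $\mathcal N$ be the qubit bit-flip channel with flip probability $p\in(0,\frac12)$. Let $\Delta=I-\Phi$ with $\Phi=\frac12|\Gamma\rangle\langle\Gamma|$, so that $F(R)=1-d(R)$ is the best per-letter entanglement fidelity with arbitrary decoders. Then $F(R^*)=(1-p)/2$ and, as $r\downarrow0$,
$$F(R^*+r)=(1-p)\Big[\tfrac12+(1+o(1))\,g(r)\Big].\tag{11}$$

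*Proof.* See Section VII.

## IV. Illustrative Examples

The source in this section is the maximally mixed qubit.

**Example 1 (Depolarizing map).** Let $\mathcal N(X)=(1-p)X+p\operatorname{Tr}[X]\,I/2$, with $p>0$ small enough that $R^*=1-h(3p/4)-\frac{3p}4\log3$ is positive [1, Example 2]. By Theorem 2, every optimal sequence has limiting fidelity $1/4$, with or without an estimator.

For comparison, $p=0.01$ gives $R^*\approx0.924$. A protocol that ignores (2) and forwards this fraction of the qubits has fidelity about $0.94$.

For $\Delta=I-\Phi$, the space $\mathcal V$ has dimension three and $H=\frac{1-p}2I$. The best fidelity with isometric decoders at rate $R^*+r$ is therefore
$$\tfrac14+\Big(\tfrac{\sqrt3}2(1-p)+o(1)\Big)g(r).$$

**Example 2 (Bit-flip map).** Here $R^*=1-h(p)$. The channel $\mathcal N^c$ measures $\sigma_x$ and prepares a state, so it is entanglement breaking, and (5) fails at $X=\sigma_z$. Optimal protocols can retain local information, and their best fidelity is $(1-p)/2$. The Hamming code fidelity $n/(2(n+1))$ in [1, Example 3] is this expression at $p=1/(n+1)$.

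The single-letter test state $(\mathcal N\otimes\mathrm{id})(\Phi)$ has fidelity $1-p$. Requiring this fidelity forces $\theta=\Phi$ in (3), so Theorem 1(b) gives $R(p)=1$. No compression is then possible.

**Example 3 (Guessing a measurement outcome).** For the map of Example 1, let $C$ be a guess of the outcome of $\sigma_z$ on $B_R$, with error probability at most $D\in[p/2,1/2]$. Both terms in (4) are convex on $\mathcal T(D)$. They are invariant under conjugation by $\sigma_z$, and under conjugation by $\sigma_x$ combined with a flip of $C$. Thus the uniform ensemble $(I\pm a\sigma_z)/2$ with $a=(1-2D)/(1-p)$ is optimal, and
$$R(D)=\max\Big\{1-h(D),\ 1-S\big(\mathcal N^c(\tfrac{I+a\sigma_z}2)\big)\Big\}.$$
This runs from the coherent information at $D=1/2$ to the Holevo information at $D=p/2$.

## V. Proof of Theorem 1

Given a protocol and an estimator, let $K=A^nJ$, where $J$ records a position. Define
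$$\xi_n^{A_RK}=\frac1n\sum_i\Psi_\omega^{A_{R,i}A^n}\otimes|i\rangle\langle i|^J,\qquad\theta_n^{A_RC}=\frac1n\sum_i\big[(\mathrm{id}\otimes\Lambda_n)\Psi_\omega\big]^{A_{R,i}C_i}.\tag{12}$$
The state $\theta_n$ arises from $\xi_n$ by a channel on $K$. Write $\tau_n$ for their common $A_R$ marginal, and $\zeta_n=\mathcal N^c(\tau_n)$. By (2), along an admissible sequence every limit point of $\tau_n$ lies in $\mathcal S$, and the distortion is $\operatorname{Tr}[\Delta\theta_n^{B_RC}]+o(1)$.

### A. Proof of Achievability

**Proposition 1.** Let $\theta=\sum_up(u)\,\theta_u^{A_RC}\otimes|u\rangle\langle u|^U$ with $\theta^{A_R}\in\mathcal S$. There is a sequence with isometric decoders that is admissible at rate
$$R_\theta=\max\big\{I(U;B_R)+S(C|U),\ S(B_R)-S(E|CU)\big\},\tag{13}$$
together with estimators $A^n\to(CU)^n$ for which $\theta_n\to\theta$.

Taking $C$ trivial, with $U$ as the estimate, gives achievability in Theorem 1(a). Taking $U$ trivial gives it in (b). If $0<\log|C|\le R^*$, then $S(C)\le R^*=I^*\le\underline R(D)$, so the entropy condition is automatic.

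*Proof.* By a diagonal argument, it suffices to achieve $R_\theta+5\eta$ for each $\eta>0$.

**Step 1: The classical layer.** Put $\rho_u=\theta_u^{B_R}$. Lemma 2 gives $N_n=\lceil2^{n(I(U;B_R)+\eta)}\rceil$ words $u^n(m)$ such that
$$\Big\|\frac1{N_n}\sum_m\rho_{u^n(m)}-\rho^{\otimes n}\Big\|_1\to0.$$
After replacing a vanishing fraction of the words, we may assume that their types converge to $p$ uniformly. The estimates below are uniform in $m$.

**Step 2: The quantum layer.** Fix a word $u^n=u^n(m)$. Purify each $\theta_u$ on $A_RCQ$, and let $|\psi\rangle=\bigotimes_i|\theta_{u_i}\rangle$. There are typical projectors $\Pi_B,\Pi_C,\Pi_{QB}$ for the marginals on $B_R^n$, $C^n$ and $Q^nB_R^n$, each of probability $1-o(1)$, with
$$\operatorname{Tr}\Pi_B\le2^{n(S(B_R|U)+\eta)},\qquad\operatorname{Tr}\Pi_C\le2^{n(S(C|U)+\eta)},$$
$$\Pi_{QB}\,\psi^{Q^nB_R^n}\,\Pi_{QB}\le2^{-n(S(QB_R|U)-\eta)}I.$$
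The operator $\beta=\Pi_B\Pi_{QB}\psi^{Q^nB_R^n}\Pi_{QB}\Pi_B$ is within $o(1)$ of $\psi^{Q^nB_R^n}$ in trace norm, and $\operatorname{Tr}\beta^2\le2^{-n(S(QB_R|U)-\eta)}$.

Let $L$ have dimension $\ell=\lceil2^{n(S(B_R|U)-S(QB_R|U)+3\eta)}\rceil$. Let $Z:Q^n\to L$ have independent centered circular complex Gaussian entries of variance $1/\ell$. The entries of $Z^\dagger Z-I$ are centered and uncorrelated, with variance $1/\ell$. Hence
$$\mathbb E\big\|\operatorname{Tr}_L[Z\beta Z^\dagger]-\beta^{B_R^n}\big\|_2^2=\operatorname{Tr}[\beta^2]/\ell .$$
The operator inside the norm is supported on $\Pi_B$, so its expected trace norm is at most $2^{-n\eta/2}$. Splitting a Hermitian $X$ into its positive and negative parts shows that $\mathbb E\|ZXZ^\dagger\|_1\le\|X\|_1$. The unnormalized vector $|\psi_Z\rangle=Z|\psi\rangle$ therefore satisfies
$$\mathbb E\big\|\psi_Z^{B_R^n}-\rho_{u^n}\big\|_1=o(1).\tag{14}$$

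For each $u$, and each $O$ in a fixed Hermitian operator basis on $A_RC$, put
$$\bar O_u=\frac1n\sum_{i:u_i=u}O_i-p(u)\operatorname{Tr}[\theta_uO]\,I .$$
Since $\mathbb E\,\psi_Z^{A_R^nC^n}=\bigotimes_i\theta_{u_i}$, we have
$$\mathbb E\langle\psi_Z|\bar O_u^2|\psi_Z\rangle=o(1),\qquad\mathbb E\langle\psi_Z|(I-\Pi_C)|\psi_Z\rangle=o(1).$$
These are finitely many nonnegative random variables. One choice of $Z$ makes all of them, and the one in (14), $o(1)$. For that choice $\|\psi_Z\|\to1$. The normalization $|\phi_m\rangle$ of $\Pi_C|\psi_Z\rangle$ then has $B_R^n$ marginal within $o(1)$ of $\rho_{u^n}$, and $\langle\phi_m|\bar O_u|\phi_m\rangle=o(1)$.

**Step 3: The protocol.** Let $|\phi\rangle=N_n^{-1/2}\sum_m|\phi_m\rangle|m\rangle$, and let $\sigma$ be its marginal on $A_R^n$. Then $\|\mathcal N^{\otimes n}(\sigma)-\rho^{\otimes n}\|_1\to0$. Since $S(QB_R|U)=S(EC|U)$,
$$\frac1n\log\operatorname{rank}\sigma\le I(U;B_R)+S(C|U)+\big[S(B_R|U)-S(EC|U)\big]^++5\eta+o(1)=R_\theta+5\eta+o(1).$$

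We convert $\sigma$ into a protocol as in [7, Lemma 24]. Let $\Psi$ be the canonical purification of $\sigma^T$, and let $M\subseteq A^n$ be the support of $\sigma^T$. Applying $W^{\otimes n}$ to $\Psi$ gives a purification of $\mathcal N^{\otimes n}(\sigma)$ by $ME^n$. By Uhlmann's theorem, an isometry from $B^n$ to $M$ and an enlargement of $E^n$ takes the purified source to within $o(1)$ of this state. The encoder applies this isometry and keeps $M$. The decoder is the inclusion of $M$ in $A^n$.

The output $\omega^{B_R^nA^n}$ is within $o(1)$ of $(\mathcal N^{\otimes n}\otimes\mathrm{id})(\Psi)$. In particular $\omega^{A^n}$ is within $o(1)$ of $\sigma^T$, so $\|\Psi_\omega-\Psi\|_1\to0$ by Lemma 1(2). Thus $\epsilon_n\to0$.

Since $\Psi$ and $\phi$ purify the same state, a channel on $A^n$ takes $\Psi$ to $\phi$. The estimator applies this channel, measures $m$, and outputs $C^n$ together with $u^n(m)$. The bounds on $\bar O_u$ give $\theta_n\to\theta$. ∎

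### B. Proof of Converse

Let $\upsilon^{B_R^nE^nA^n}$ be the pure state obtained by applying $W^{\otimes n}$ to $\Psi_\omega$.

**Proposition 2.** Every sequence admissible at rate $R$ satisfies
$$nR+o(n)\ge nS(\rho)-\tfrac12\big[S(E^n)_\upsilon+S(E^n|A^n)_\upsilon\big].\tag{15}$$
Suppose in addition that the decoders are isometric, or that $\mathcal N^c$ is entanglement breaking, or that the estimators have classical outputs. Then
$$nR+o(n)\ge nS(\rho)-S(E^n|C^n)_{\Lambda_n(\upsilon)}.\tag{16}$$

*Proof.* **Step 1: Arbitrary decoders.** By data processing, (2) and Lemma 1(1),
$$2\log\Theta_n\ge I(B_R^n;A^n)_\omega=I(B_R^n;A^n)_\upsilon+o(n).$$
Purity of $\upsilon$ gives $I(B_R^n;A^n)_\upsilon=2S(B_R^n)_\upsilon-S(E^n)_\upsilon-S(E^n|A^n)_\upsilon$. Since $S(B_R^n)_\upsilon=nS(\rho)+o(n)$, this proves (15).

**Step 2: The stronger bound.** Dilate the encoder to $B^n\to MG_1$ and the decoder to $M\to A^nG_2$. We may take $|G_1|\ge|E|^n$ and $\log|G_1G_2|=O(n)$, with $G_2$ trivial for an isometric decoder. The resulting state on $B_R^nA^nG_1G_2$ is pure, so
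$$\begin{aligned}\log\Theta_n\ge S(A^nG_2)&=nS(\rho)-S(G_1|A^nG_2)\\&\ge nS(\rho)-S(G_1|C^nG_2)\\&=nS(\rho)-S(G_1G_2|C^n)+S(G_2|C^n).\end{aligned}$$
By (2) and Uhlmann's theorem, this pure state is within $2\sqrt{\epsilon_n}$ of the image of $\upsilon$ under an isometry $E^n\to G_1G_2$. Lemma 1(1) lets us evaluate the last two entropies on that image at a cost of $o(n)$. The first becomes $S(E^n|C^n)$. The second is nonnegative, because in each of the three cases the state on $G_2C^n$ is separable. This proves (16). ∎

Subadditivity and data processing give
$$\begin{gathered}S(E^n)_\upsilon\le nS(\zeta_n),\qquad S(E^n|C^n)_{\Lambda_n(\upsilon)}\le nS(E|C)_{\theta_n},\\S(E^n|A^n)_\upsilon\le nS(E|K)_{\xi_n}\le nS(E|C)_{\theta_n}.\end{gathered}\tag{17}$$
If the limiting distortion is at most $D$, a subsequence of $\theta_n$ converges to some $\theta\in\mathcal T(D)$. Substituting (17) into (15) and (16) proves the lower bounds in Theorem 1(b).

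For a classical estimate we may dephase $C^n$ without changing the distortion. Then (16) gives $R\ge S(B_R)_\theta-S(E|C)_\theta$ for arbitrary decoders. Also, $C^n$ results from a measurement of $M$, and the source letters are independent. Hence
$$\log\Theta_n\ge S(B_R^nG_1)\ge I(B_R^n;C^n)\ge\sum_iI(B_{R,i};C_i)\ge nI(B_R;C)_{\theta_n}-o(n).$$
The last step uses concavity of conditional entropy and (2). This gives the other term in (4) and completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 2

### A. Construction When the Kernel Condition Fails

Let $X=PXP$ be Hermitian with $\mathcal N^c(X)=0$ and $\mathcal N(X)\ne0$. Then $\operatorname{Tr}X=0$. By averaging minimizers, choose one, $\tau$, with support $P$. Let $U$ be a uniform sign, and put $\theta_\pm=\tau\pm tX$.

For small $t>0$ these are states, $I(U;B_R)\le R^*$, and $S(E|U)=S(\zeta)$. Proposition 1 with $C$ trivial therefore gives an optimal sequence. Its average state on $B_RU$ converges to one at trace norm distance $t\|\mathcal N(X)\|_1$ from the product of its marginals. By contractivity and convexity of the trace norm, (6) fails for $k=1$.

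### B. Proof of the Converse Statements

**Step 1: Decoupling from the environment.** Take any optimal sequence. Since $R^*=S(\rho)-S(\zeta)$, inequality (15) gives
$$S(E^n)+S(E^n|A^n)\ge2nS(\zeta)-o(n).$$
On the other hand, limit points of $\tau_n$ lie in $\mathcal S$, so
$$S(E^n|A^n)\le S(E^n)\le nS(\zeta_n)\le nS(\zeta)+o(n).$$
All three entropic quantities in this chain are therefore $nS(\zeta)+o(n)$. Every limit point of $\tau_n$ is a minimizer in (1), whence $\zeta_n\to\zeta$ and $\operatorname{Tr}P\tau_n\to1$.

Split the positions at random into $\lfloor n/k\rfloor$ sets of size $k$ and a remainder. Subadditivity gives
$$S(E^n|A^n)\le\lfloor n/k\rfloor\,\mathbb E_TS(E_T|A^n)+k\log|E|.$$
Consequently
$$\mathbb E_TD\big(\upsilon^{E_TA^n}\,\big\|\,\zeta_n^{\otimes k}\otimes\omega^{A^n}\big)=kS(\zeta_n)-\mathbb E_TS(E_T|A^n)\to0.$$
By Pinsker's inequality,
$$\mathbb E_T\big\|\upsilon^{E_TA^n}-\zeta^{\otimes k}\otimes\omega^{A^n}\big\|_1\to0.\tag{18}$$

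**Step 2: Part (a).** Under (5) there is a linear map $\mathcal L$ with $\mathcal N(X)=\mathcal L(\mathcal N^c(X))$ for all $X=PXP$. In particular $\mathcal L(\zeta)=\rho$. The average probability that $A_{R,T}$ lies outside $P^{\otimes k}$ is at most $k(1-\operatorname{Tr}P\tau_n)\to0$. Gentle measurement thus gives
$$\mathbb E_T\big\|\upsilon^{B_{R,T}A^n}-(\mathcal L^{\otimes k}\otimes\mathrm{id})(\upsilon^{E_TA^n})\big\|_1\to0.$$
Applying the fixed map $\mathcal L^{\otimes k}$ to (18) and using (2) proves (6).

**Step 3: Part (b).** Condition (5) holds by Remark 1. For some $\alpha\in(0,1)$ we can write
$$\mathcal N=(1-\alpha)\mathcal N'+\alpha\operatorname{Tr}[\,\cdot\,]\,I/|B|$$
with $\mathcal N'$ a channel. Dilate this mixture with a flag in the environment. In the second branch, the environment receives the input. A channel on $E$ can therefore produce the output of an erasure channel that delivers $A_R$ with probability $\alpha$. It follows that
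$$I(E^n;A^n)_\upsilon\ge\mathbb E_TI(A_{R,T};A^n)_{\Psi_\omega}\ge\mathbb E_TI(B_{R,T};A^n)_\omega-o(n).$$
Every admissible sequence has $S(E^n)\le nS(\zeta)+o(n)$. Hence (15) gives $I(E^n;A^n)_\upsilon\le2n(R-R^*)+o(n)$, which proves (7).

**Step 4: Part (c).** A pure input has zero coherent information, so a minimizer $\tau$ has rank two. Since $\mathcal N^c$ is not constant, there is a Hermitian $O$ on $E$ with $\operatorname{Tr}O\zeta=0$ and $X=(\mathcal N^c)^\dagger(O)\ne0$. As $\operatorname{Tr}\tau X=0$, the operator $X$ is indefinite. Thus $X=G^\dagger\sigma_yG$ for some invertible $G$.

Put $\psi_i=\Psi_\omega^{A_{R,i}A^n}$ and $Y_i=\operatorname{Tr}_{A_R}[X\psi_i]$. By (18), $\frac1n\sum_i\|Y_i\|_1\to0$. In the Pauli expansion of $G\psi_iG^\dagger$, the $\sigma_y$ term is $\frac12\sigma_y\otimes Y_i$. Add to $G\psi_iG^\dagger$ the positive semidefinite operator
$$\tfrac12\big(I\otimes|Y_i|-\sigma_y\otimes Y_i\big),$$
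which has trace $\|Y_i\|_1$. The sum is positive semidefinite and has no $\sigma_y$ term, so it is separable by Lemma 4. Undoing $G$ and normalizing gives a separable state within $2\|G^{-1}\|^2\|Y_i\|_1$ of $\psi_i$ in trace norm. Applying $\mathcal N$ and using (2) proves (c). ∎

## VII. Proof of Theorem 3

Let $\sigma=\Psi_\omega^{A_R^n}$. Then $\operatorname{Tr}[\Psi_\omega(X_i\otimes Y_i^T)]=\operatorname{Tr}[\sqrt\sigma X_i\sqrt\sigma Y_i]$, where the subscript indicates the position acted on. The other reference letters and a copy of $J$ purify $\xi_n$. Therefore
$$c_{\xi_n}(X,Y)=\frac1n\sum_i\operatorname{Tr}\big[\Psi_\omega(X_i\otimes Y_i^T)\big].\tag{19}$$
In both parts of the theorem $\mathcal N$ is injective, so $\tau_n\to\tau$. By (2), (8) and (19), the distortion is
$$d_0+\sum_{l\ge1}c_{\xi_n}(X_l,Y_l)+o(1).\tag{20}$$
For the bit-flip map, write $c_a=c_{\xi_n}(\sigma_a,\sigma_a)$. Since $\Phi=\frac14(I+\sum_a\sigma_a\otimes\sigma_a^T)$, the fidelity is
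$$\tfrac14\big[1+c_x+(1-2p)(c_y+c_z)\big]+o(1).\tag{21}$$

For part (a), let $V_1,\dots,V_\nu\in\mathcal V$ be orthonormal eigenvectors for the positive eigenvalues $h_1,\dots,h_\nu$ of $H$. Thus $\kappa^2=\sum_ah_a^2$.

### A. Proof of Achievability

**Step 1: A weakly entangled test state.** For small $s>0$, put $V_0=I$, $r_0=1$ and $r_a=s^2h_a^2$ for $a\ge1$. The map $X\mapsto\sum_{a\ge0}r_aV_aXV_a^\dagger$ preserves Hermiticity and is within $O(s^2)$ of the identity. Hence $\tau$ has a positive definite preimage $\tau'=\tau+O(s^2)$.

On $A_RQ$, let $|\varphi\rangle=(\sqrt\tau\otimes I)|\Gamma\rangle$ and $|\varphi'\rangle=(\sqrt{\tau'}\otimes I)|\Gamma\rangle=|\varphi\rangle+O(s^2)$. Then
$$|\theta\rangle=\sum_{a=0}^\nu\sqrt{r_a}\,V_a|\varphi'\rangle\otimes|a\rangle^C$$
is a unit vector with $A_R$ marginal $\tau$. The vectors $V_a|\varphi\rangle$ are orthonormal. Apply Lemma 1(3) to $\sum_a\sqrt{r_a}|a\rangle\langle\varphi'|V_a^\dagger$ and to the same operator with $\varphi$ in place of $\varphi'$. This gives
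$$\sqrt{\theta^{A_RQ}}=|\varphi\rangle\langle\varphi|+s\sum_{a\ge1}h_aV_a|\varphi\rangle\langle\varphi|V_a^\dagger+O(s^2).$$
For Hermitian $X,Y\in\mathcal V$, the state $\theta^{A_RC}$ therefore has
$$c_\theta(X,Y)=s\big(\langle X,H_+Y\rangle+\langle Y,H_+X\rangle\big)+O(s^2).$$
Summing over the expansion (8) yields
$$\sum_{l\ge1}c_\theta(X_l,Y_l)=-s\kappa^2+O(s^2).\tag{22}$$

**Step 2: Its rate.** The entropy of $C$ is at most that of its diagonal, so $S(C)\le\kappa^2s^2\log(1/s^2)+O(s^2)$. The state $(\mathcal N\otimes\mathrm{id})(\varphi)$ is positive definite and has entropy $S(\zeta)$. Entropy is smooth near it, and $\theta^{A_RQ}=\varphi+O(s^2)$. Hence $S(EC)=S(B_RQ)=S(\zeta)+O(s^2)$.

For small $s$ we have $S(C)\le R^*$, so (13) with $U$ trivial becomes
$$R_\theta=R^*+I(E;C)_\theta\le R^*+\kappa^2s^2\log(1/s^2)+O(s^2).\tag{23}$$

**Step 3: From the estimate to the reconstruction.** Fix $s$ and take the sequence given by Proposition 1. We claim that $c_{\xi_n}\to c_\theta$.

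Apply (16) with the identity estimator, followed by (17). This gives $I(E;K)_{\xi_n}\le I(E;C)_\theta+o(1)$. Since $\theta_n\to\theta$, the channel that takes $\xi_n$ to $\theta_n$ loses only $o(1)$ mutual information with $E$. Lemma 3 provides channels $\mathcal R_n:C\to K$ with
$$\big\|(\mathcal N^c\otimes\mathrm{id})\big(\mathcal R_n(\theta_n)-\xi_n\big)\big\|_1\to0.$$
By Remark 1, $\mathcal N^c$ has a linear left inverse, so $\|\mathcal R_n(\theta_n)-\xi_n\|_1\to0$. Lemma 5 now gives
$$c_{\theta_n}(X,X)\le c_{\xi_n}(X,X)\le c_{\mathcal R_n(\theta_n)}(X,X)+o(1)\le c_{\theta_n}(X,X)+o(1).$$
The claim follows from Lemma 5(1) and polarization.

By (20) and (22), the limiting distortion is $d_0-s\kappa^2+O(s^2)$. If $\kappa>0$, choose $s=(1-\eta)g(r)/\kappa$ with a fixed $\eta\in(0,1)$. For small $r$, (23) is then at most $R^*+r$. Letting $r\downarrow0$ and then $\eta\downarrow0$ proves achievability in (10). If $\kappa=0$, then $C$ is trivial and the construction has rate $R^*$ and distortion $d_0$.

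**Step 4: The bit-flip map.** Let $U$ be a uniform bit, and put
$$|\theta_u\rangle=\sqrt{1-s}\,|u\rangle|0\rangle+\sqrt s\,|u\oplus1\rangle|1\rangle.$$
Both terms in (13) equal
$$1-h(p+s-2ps)+h(s)=R^*+s\log(1/s)+O(s).$$
For $\theta^{A_RCU}$, a copy of $U$ serves as the purifier in Definition 2. We find $c_\theta(\sigma_z,\sigma_z)=1$ and
$$c_\theta(\sigma_x,\sigma_x)=c_\theta(\sigma_y,\sigma_y)=2\sqrt{s(1-s)}.$$
By Proposition 1, Lemma 5 and (21), the limiting fidelity is at least $(1-p)\big(\frac12+\sqrt{s(1-s)}\big)$. The choices $s=0$ and $s=(1-\eta)g(r)^2$ prove achievability in (b).

### B. Proof of Converse

In Definition 2, write $\sigma=\sum_j\lambda_j|e_j\rangle\langle e_j|$ with all $\lambda_j>0$, and put $X_{kj}=\langle e_k|X|e_j\rangle$. Let $w_{jk}$ be $1$, $\frac12$ or $0$ according as $\lambda_k$ is less than, equal to or greater than $\lambda_j$. Define a positive semidefinite sesquilinear form by
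$$\Omega_\xi(X,Y)=\sum_{j,k}w_{jk}\sqrt{\lambda_j\lambda_k}\;\overline{X_{kj}}\,Y_{kj}.$$
Since $w_{jk}+w_{kj}=1$, Hermitian $X,Y$ satisfy
$$c_\xi(X,Y)=\Omega_\xi(X,Y)+\Omega_\xi(Y,X).\tag{24}$$

**Lemma 6.** Let $\tau$ be positive definite, and let $V_1,\dots,V_\nu\in\mathcal V$ be orthonormal and transferable. As $x\downarrow0$, uniformly over all $K$ and all states $\xi^{A_RK}$ with $\xi^{A_R}=\tau$ and $I(E;K)_\xi\le x$,
$$\Big(\sum_a\Omega_\xi(V_a,V_a)^2\Big)^{1/2}\le(1+o(1))\,g(x).$$

*Proof.* See Appendix B.

Take a sequence admissible at rate $R^*+r$. By (15)–(17), $\limsup I(E;K)_{\xi_n}\le2r$. The bound improves to $r$ if the decoders are isometric or $\mathcal N^c$ is entanglement breaking.

Since $\tau_n\to\tau>0$, we can mix $\xi_n$ with a product state of vanishing weight so that its marginal becomes exactly $\tau$. Call the result $\xi_n'$. By Lemmas 1(1) and 5(1), this changes $I(E;K)$ and the canonical correlation by $o(1)$.

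For part (a), every $V_a$ is transferable by Remark 1. Regard $\Omega_{\xi_n'}$ as a positive semidefinite operator on $\mathcal V$. By (9), (24) and the Cauchy–Schwarz inequality,
$$-\sum_{l\ge1}c_{\xi_n'}(X_l,Y_l)=\operatorname{Tr}[\Omega_{\xi_n'}H]\le\sum_ah_a\Omega_{\xi_n'}(V_a,V_a)\le\kappa\Big(\sum_a\Omega_{\xi_n'}(V_a,V_a)^2\Big)^{1/2}.$$
For large $n$, apply Lemma 6 with $x=r+r^2$ for isometric decoders and with $x=2r+r^2$ in general. Together with (20), this proves both lower bounds in (a).

For part (b), $\sigma_x$ is transferable and $\mathcal N^c$ is entanglement breaking. Lemma 6 and (24) give $\limsup c_x\le(2+o(1))g(r)$. By (19), the average overlap with the Bell state $\sigma_x\Phi\sigma_x$ is $\frac14(1+c_x-c_y-c_z)$. It is nonnegative, so $c_y+c_z\le1+c_x$. Thus (21) is at most $\frac12(1-p)(1+c_x)+o(1)$, which proves (11). Letting $r\downarrow0$ and using monotonicity of $F$ gives $F(R^*)\le(1-p)/2$. ∎

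## VIII. Conclusion

When $R^*>0$ and the posterior map has a positive definite Choi matrix, the coding theorem of [1] admits no nontrivial per-letter guarantee at its stated rate. The obstruction is the information that an estimate must share with the environment of the map. This quantity also gives the exact rate for classical estimates, and it governs the return of fidelity just above $R^*$.

Two questions remain open here. We have not determined the rate for quantum estimates outside the conditions of Theorem 1(b). We also do not know whether non-isometric decoders can gain any part of the factor $\sqrt2$ in Theorem 3(a).

## Appendix

### A. Proof of Lemma 5

Let $\delta=\|\xi-\xi'\|_1$. Uhlmann's theorem gives purifications within $2\sqrt\delta$ in trace norm. By Lemma 1(2), their marginals on $A_RQ$ satisfy $\|\sqrt\sigma-\sqrt{\sigma'}\|_2\le\sqrt2\,\delta^{1/4}$. Replacing the two square roots one at a time proves (1).

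For (2), dilate the channel on $K$, with environment $K'$. The new purifier is $QK'$. Averaging $\sigma^{A_RQK'}$ over unitaries on $K'$ gives $\sigma^{A_RQ}\otimes I/|K'|$. The function $\sigma\mapsto\operatorname{Tr}[\sqrt\sigma X\sqrt\sigma X]$ is invariant under these unitaries and is concave by the Wigner–Yanase theorem [25]. Its value at $\sigma^{A_RQK'}$ is therefore at most its value at $\sigma^{A_RQ}$. ∎

### B. Proof of Lemma 6

Assume $\nu\ge1$. We measure information in nats; converting both $x$ and the logarithm changes the asserted bound by a factor $1+o(1)$. Restrict $K$ to the support of $\xi^K$, and purify $\xi$ as $\sum_j\sqrt{\lambda_j}|e_j\rangle^{A_RQ}|j\rangle^K$. Put
$$\beta=\xi^{EK},\qquad\gamma=\zeta\otimes\xi^K,\qquad\iota=D(\beta\|\gamma)\le x,$$
where $\zeta=\mathcal N^c(\tau)$. Since the dilation is minimal, $\gamma$ is positive definite.

**Step 1: A variational bound.** Let $(p_i,|y_i\rangle)$ and $(q_l,|z_l\rangle)$ be complete eigensystems of $\beta$ and $\gamma$. For $u>0$, define
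$$\chi(u)=\sum_{i,l}|\langle z_l|y_i\rangle|^2\,\frac{(p_i-q_l)^2}{p_i+uq_l}.$$
Taylor's formula for $t\ln t$ gives
$$p\ln\frac pq-p+q=\int_0^\infty\frac{(p-q)^2}{p+uq}\,\frac{u\,du}{(1+u)^2}.$$
Summing over the eigensystems, as in [15], we obtain
$$\iota=\int_0^\infty\chi(u)\frac{u\,du}{(1+u)^2}.\tag{25}$$
The scalar inequality $(\sqrt p-\sqrt q)^2\le p\ln(p/q)-p+q$ likewise gives $\|\sqrt\beta-\sqrt\gamma\|_2^2\le\iota$. For every operator $Z$ on $EK$, the Cauchy–Schwarz and triangle inequalities now yield
$$\begin{aligned}|\operatorname{Tr}(\beta-\gamma)Z|&\le\sqrt{\chi(u)}\,\big(\|Z\sqrt\beta\|_2^2+u\|\sqrt\gamma Z\|_2^2\big)^{1/2}\\&\le\sqrt{\chi(u)}\,\Big[\big(\|Z\sqrt\gamma\|_2^2+u\|\sqrt\gamma Z\|_2^2\big)^{1/2}+\|Z\|\sqrt\iota\Big].\end{aligned}\tag{26}$$

**Step 2: A test operator.** Choose $\tilde V_a$ as in Definition 1. Then $\operatorname{Tr}\zeta\tilde V_a=0$ and $\operatorname{Tr}[\zeta\tilde V_a^\dagger\tilde V_{a'}]=\delta_{aa'}$. Put $b=\sum_a\|\tilde V_a\|^2$ and $b'=\frac14\sum_a\|V_a\|^2$. These constants do not depend on $\xi$. Define
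$$\langle k|Y_a|j\rangle=\overline{(V_a)_{kj}}\,\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j+bu\lambda_k},\qquad Z=\sum_a\tilde V_a\otimes Y_a,$$
$$f(u)=\sum_{a,j,k}|(V_a)_{kj}|^2\frac{\lambda_j\lambda_k}{\lambda_j+bu\lambda_k}.$$
Then $\operatorname{Tr}\gamma Z=0$ and $\operatorname{Tr}\beta Z=\sum_a\operatorname{Tr}[\xi(V_a\otimes Y_a)]=f(u)$. Orthonormality and Cauchy–Schwarz give, respectively,
$$\|Z\sqrt\gamma\|_2^2=\sum_{a,j,k}\lambda_j|\langle k|Y_a|j\rangle|^2,\qquad\|\sqrt\gamma Z\|_2^2\le b\sum_{a,j,k}\lambda_k|\langle k|Y_a|j\rangle|^2 .$$
Hence $\|Z\sqrt\gamma\|_2^2+u\|\sqrt\gamma Z\|_2^2\le f(u)$.

To bound the operator norm, note that
$$\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j+bu\lambda_k}=\frac1{2\sqrt{bu}}\int_{-\infty}^\infty\Big(\frac{\lambda_j}{bu\lambda_k}\Big)^{it}\frac{dt}{\cosh\pi t}.$$
The measure $dt/\cosh\pi t$ has total mass one. The phases multiply the matrix $\big(\overline{(V_a)_{kj}}\big)$ on the left and right by diagonal unitaries, and that matrix has norm at most $\|V_a\|$. Thus $\|Y_a\|\le\|V_a\|/(2\sqrt{bu})$, and $\|Z\|^2\le b'/u$.

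Inequality (26) becomes $f\le\sqrt{\chi f}+\sqrt{\chi b'\iota/u}$. Applying the arithmetic–geometric mean inequality to each term gives, for $\eta\in(0,\frac14)$,
$$f(u)\le(1+\eta)\chi(u)+\frac{b'\iota}{\eta u}.\tag{27}$$

**Step 3: Integration.** Let $\mu_a$ be the measure with mass $\lambda_j|(V_a)_{kj}|^2$ at $t=\sqrt{\lambda_k/\lambda_j}$, for each pair $j,k$. Its total mass is at most $\operatorname{Tr}[\tau V_a^\dagger V_a]=1$. Moreover,
$$f(u)=\sum_a\int\frac{t^2\,d\mu_a(t)}{1+but^2},\qquad\Omega_\xi(V_a,V_a)\le\int_{t\le1}t\,d\mu_a(t).$$
Put $u_0=b'/\eta^2$ and
$$\ell(t)=\int_{u_0}^\infty\frac{u\,du}{(1+u)^2(1+but^2)}.$$
This function is positive and decreasing, and $\ell(t)\sim\ln(1/t^2)$ as $t\downarrow0$. Integrating (27) over $u\ge u_0$ with the weight in (25) gives
$$\sum_a\int t^2\ell(t)\,d\mu_a(t)\le(1+2\eta)x.$$

Split the bound on $\Omega_\xi(V_a,V_a)$ at $t_0=x^{1/2-\eta}$. Below $t_0$, use Cauchy–Schwarz and $\ell(t)\ge\ell(t_0)$. For $t_0<t\le1$, use $t\le t^2\ell(t)/(t_0\ell(1))$. We obtain
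$$\Big(\sum_a\Omega_\xi(V_a,V_a)^2\Big)^{1/2}\le\sqrt{\frac{(1+2\eta)x}{\ell(t_0)}}+\frac{(1+2\eta)\,x^{1/2+\eta}}{\ell(1)}.$$
The right side does not depend on $\xi$. Its ratio to $\sqrt{x/\ln(1/x)}$ tends to $\sqrt{(1+2\eta)/(1-2\eta)}$ as $x\downarrow0$. Since $\eta$ can be arbitrarily small, the lemma follows. ∎

## References

[1] T. A. Atif, M. A. Sohail, and S. S. Pradhan, "Lossy quantum source coding with a global error criterion based on a posterior reference map," arXiv:2302.00625, 2023.

[2] B. Schumacher, "Quantum coding," *Phys. Rev. A*, vol. 51, p. 2738, 1995.

[3] H. Barnum, "Quantum rate-distortion coding," *Phys. Rev. A*, vol. 62, 042309, 2000.

[4] I. Devetak and T. Berger, "Quantum rate-distortion theory for memoryless sources," *IEEE Trans. Inf. Theory*, vol. 48, pp. 1580–1589, 2002.

[5] N. Datta, M.-H. Hsieh, and M. M. Wilde, "Quantum rate distortion, reverse Shannon theorems, and source-channel separation," *IEEE Trans. Inf. Theory*, vol. 59, pp. 615–630, 2013.

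[6] N. Datta, M.-H. Hsieh, M. M. Wilde, and A. Winter, "Quantum-to-classical rate distortion coding," *J. Math. Phys.*, vol. 54, 042201, 2013.

[7] T. A. Atif, S. S. Pradhan, and A. Winter, "Quantum soft-covering lemma with applications to rate-distortion coding, resolvability and identification via quantum channels," arXiv:2306.12416, 2023.

[8] X. He and S. S. Pradhan, "Quantum soft covering with relative entropy criterion," arXiv:2402.11112, 2024.

[9] M. A. Sohail, T. A. Atif, and S. S. Pradhan, "When Wyner and Ziv met Bayes in quantum-classical realm," arXiv:2502.12129, 2025.

[10] E. Knill and R. Laflamme, "Theory of quantum error-correcting codes," *Phys. Rev. A*, vol. 55, p. 900, 1997.

[11] B. Schumacher and M. D. Westmoreland, "Approximate quantum error correction," *Quantum Inf. Process.*, vol. 1, pp. 5–12, 2002.

[12] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, pp. 836–846, 1997.

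[13] M. Horodecki, J. Oppenheim, and A. Winter, "Quantum state merging and negative information," *Commun. Math. Phys.*, vol. 269, pp. 107–136, 2007.

[14] I. Devetak and P. W. Shor, "The capacity of a quantum channel for simultaneous transmission of classical and quantum information," *Commun. Math. Phys.*, vol. 256, pp. 287–303, 2005.

[15] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.*, vol. 40, pp. 5702–5724, 1999.

[16] H. Kosaki, "Relative entropy of states: a variational expression," *J. Operator Theory*, vol. 16, pp. 335–348, 1986.

[17] M. M. Wilde, "From classical to quantum Shannon theory," arXiv:1106.1445.

[18] A. Winter, "Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, pp. 291–313, 2016.

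[19] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[20] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, vol. 81, pp. 89–96, 1981.

[21] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, pp. 569–579, 2002.

[22] H.-C. Cheng and L. Gao, "Error exponent and strong converse for quantum soft covering," arXiv:2202.10995, 2022.

[23] O. Fawzi and R. Renner, "Quantum conditional mutual information and approximate Markov chains," *Commun. Math. Phys.*, vol. 340, pp. 575–611, 2015.

[24] B. Kraus, J. I. Cirac, S. Karnas, and M. Lewenstein, "Separability in $2\times N$ composite quantum systems," *Phys. Rev. A*, vol. 61, 062302, 2000.

[25] E. P. Wigner and M. M. Yanase, "Information contents of distributions," *Proc. Natl. Acad. Sci. USA*, vol. 49, pp. 910–918, 1963.
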